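\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Exact Distributed Optima and Sharp Worst-Case Gaps for Linear Quadratic Mean Field Social Systems with Heterogeneous Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finite-horizon linear quadratic social control of $N$ agents that form $K$ clusters of sizes $N_1,\dots,N_K$ and communicate over a directed graph. Noises and initial states are independent, state weights are positive semidefinite, and control weights are positive definite. For additive noise, Liang, Wang and Zhang gave a distributed controller with per-agent optimality gap $O(N_{\min}^{-1/2})$. We allow multiplicative noise and obtain exact optima and sharp rates. When agents use the initial states and noises of their neighbors, a triangular system of Riccati equations gives the optimal controller for every graph and every population. When they also use their neighbors' states through well-posed laws, the optimal value is given by the same equations on the transitive closure, provided that dynamic coupling follows directed paths and every agent has a nonzero actuator. For bounded model data, the per-agent gap is $O(K^{-2}\sum_qN_q^{-1})$ under additive noise and $O(\min\{1,\eta\})$ in general, for an explicit $\eta\le N/(KN_{\min})^2$. The constants do not depend on the graph, on $K$ or on the cluster sizes. For every list of $K\ge3$ sizes, both rates are attained in the worst case over models and graphs. In particular, for fixed $K\ge3$ and multiplicative noise, asymptotic optimality holds uniformly over bounded models and graphs if and only if $N_{\min}/\sqrt N\to\infty$.
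\end{abstract}

\section{Introduction}
Mean field theory \cite{LL,HMC} describes many agents that interact through population averages. In its cooperative form, the agents minimize the sum of their costs \cite{HCM}. The centralized optimum needs the state of the whole population, so one asks what can be achieved with local information and how much is lost.

The closest work is that of Liang, Wang and Zhang \cite{LWZ}. A journal version is \cite{LWZj}; our comparisons refer to \cite{LWZ}. They group heterogeneous agents with additive noise into $K$ clusters on a directed graph, and insert estimates of the unobserved cluster means into the centralized feedback. Their Theorem 3 bounds the per-agent loss by $O(N_{\min}^{-1/2})$, where $N_{\min}$ is the smallest cluster size. They point out the lack of a general design method for optimal distributed controllers, and they leave multiplicative noise with infinitely many clusters for future work.

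Other work follows two lines. The first bounds the loss. For discrete time and additive noise, Arabneydi and Mahajan \cite{AM} obtain an error inversely proportional to the size of the unobserved subpopulations. Huang and Yang \cite{HY} prove a per-agent loss $O(1/N)$ for homogeneous agents with controlled diffusion. Jackson and Lacker \cite{JL} give nonasymptotic bounds for heterogeneous convex costs with the uncoupled dynamics $dx_i=u_idt+dw_i$. Asymptotic optimality has also been studied with multiplicative noise \cite{WZ}, a continuum of types \cite{FHH}, graphon coupling \cite{XGH}, and finitely many clusters that each hold a positive fraction of the population \cite{BSSBY}. The second line seeks exact optima. These are known for finite homogeneous populations that use only individual information \cite{WZFL}, and for partially nested networks with additive noise \cite{HC,SP,LaLe}.

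We pursue both lines for the model of \cite{LWZ}, with a diffusion coefficient that may depend on the state, the control and the mean field. The contributions are the following.
\begin{itemize}
\item For every graph and all cluster sizes, we find the exact optimal controller among those that use the initial states and noises of neighbors (Theorem \ref{t1}). No nestedness is required.
\item We find the exact infimum over all well-posed laws, linear or not, that use the states and noises of neighbors, as in \cite{LWZ} (Theorem \ref{t2}). Here dynamic coupling must follow directed paths, and either the graph is transitive or every agent has a nonzero actuator.
\item For bounded data and additive noise, we replace $N_{\min}^{-1/2}$ by $\eps=K^{-2}\sum_qN_q^{-1}\le 1/(KN_{\min})$. For multiplicative noise we obtain a different explicit rate (Theorem \ref{t3}). Both hold uniformly in $K$ and for arbitrarily unequal clusters.
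\item Both rates are sharp in the worst case for every list of $K\ge3$ sizes (Theorem \ref{t4}). With multiplicative noise, there is even a fixed model in which no distributed controller achieves $O(N_{\min}^{-1/2})$ (Proposition \ref{p2}).
\end{itemize}

For clusters of comparable size, both rates reduce to the familiar order $1/N$. Unequal sizes are harder, because a small cluster has a large influence and a small share of the control cost. For example, where the two settings overlap, the estimate \cite[(1.8)]{JL} yields $O(N\eps^2)$, and the extra factor $N\eps\ge1$ is unbounded.

We use several known ideas. Splitting additive disturbances according to who observes them underlies \cite{SP,LaLe}. Multiplicative noise couples the resulting parts, and we handle this with the Hoeffding decomposition \cite{Ho,ES}. Signaling through small control perturbations goes back to Bismut \cite{Bi} and to Sandell and Athans \cite{SA}. Transitive closures are used for lower bounds in \cite{LB}. The auxiliary problem in Section \ref{s4} is the usual mean field approximation, in the spirit of \cite{HCM}.

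Section \ref{s2} states the model. Section \ref{s3} derives the exact optima. Section \ref{s4} proves the rates and their sharpness, and Section \ref{s5} closes the paper.

Notations: $|\cdot|$ is the Euclidean or operator norm, $|x|_Q^2=x^\top Qx$, and $\mathrm{vec}$ stacks vectors. For a random vector, $\|\xi\|_2^2=\E|\xi|^2$ and $\mathrm{Var}\,\xi=\E|\xi-\E\xi|^2$. For a process, $\|f\|^2=\E\int_0^T|f|^2dt$ and $\|f\|_*=\sup_{t\le T}\|f(t)\|_2$.

\section{Problem Formulation}\label{s2}
\subsection{Network topology}
The set of agents $\I=\{1,\dots,N\}$ is partitioned into clusters $\I_1,\dots,\I_K$ of sizes $N_q\ge1$. The clusters are the nodes of a directed graph $\G$, in which loops are allowed. Agent $i\in\I_q$ observes the agents in
\[
O_i=\{i\}\cup\bigcup_{p:\,(p,q)\in\G}\I_p .
\]
The transitive closure $\G^+$ has the edge $(p,q)$ when $\G$ has a directed path of positive length from $p$ to $q$. Its observation sets are written $O_i^+$.

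Coupling is described by real weights $m_{qp}$. For $i\in\I_q$ and $j\in\I_p$, put
\[
c_j=\frac1{KN_p},\qquad \omega_{ij}=m_{qp}c_j,\qquad z_i=\sum_{j\in\I}\omega_{ij}x_j .
\]
Then $\sum_jc_j=1$, and $z_i$ is the weighted average of cluster means used in \cite{LWZ}.

\subsection{Dynamics and costs}
The state $x_i\in\mathbb R^n$ and the control $u_i\in\mathbb R^m$ satisfy
\begin{equation}\label{dyn}
dx_i=(A_ix_i+B_iu_i+G_iz_i)dt+(C_ix_i+D_iu_i+F_iz_i+\Sigma_i)dw_i,\quad x_i(0)=x_{i0},
\end{equation}
where $w_i$ is a scalar standard Brownian motion. With $y_i=x_i-\Gamma_iz_i$ and $\bu=\mathrm{vec}(u_1,\dots,u_N)$, the social cost is
\begin{equation}\label{cost}
J(\bu)=\sum_{i\in\I}\E\Big[\int_0^T\big(|y_i|_{Q_i}^2+|u_i|_{R_i}^2\big)dt+|y_i(T)|_{H_i}^2\Big].
\end{equation}
All matrices are constant and depend on $i$ only through its cluster, with $Q_i,H_i\ge0$ and $R_i>0$. The noise is \emph{additive} if all $C_i,D_i,F_i$ vanish. This is the model of \cite{LWZ}. The following assumption is in force throughout.

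\smallskip\noindent
(A1) The initial states are square integrable, and $x_{10},\dots,x_{N0},w_1,\dots,w_N$ are mutually independent.

\subsection{Main problems}
For $S\subseteq\I$, let $\mathbb F^S=\{\mathcal F^S_t\}$ be the augmented filtration generated by $(x_{j0},w_j)_{j\in S}$. We use three classes of controls with $\|\bu\|<\infty$.
\begin{itemize}
\item The centralized class $\U_c$ consists of the $\mathbb F^{\I}$-progressive controls.
\item The class $\U_e(\G)$ uses exogenous data only: each $u_i$ is $\mathbb F^{O_i}$-progressive.
\item The distributed class $\U_d(\G)$ consists of the controls generated by well-posed, progressively measurable laws $u_i(t)=\phi_i(t,(x_j,w_j)_{j\in O_i})$.
\end{itemize}
To define well-posedness, call $S\subseteq\I$ \emph{autonomous} if, for each $i\in S$, we have $O_i\subseteq S$ and equation \eqref{dyn} for $x_i$ involves only states in $S$. A law is \emph{well posed} if the closed-loop equations of every autonomous $S$ have a pathwise unique solution and this solution is $\mathbb F^S$-adapted. Lipschitz laws and sampled-data laws have this property. Thus $\U_d(\G)$ is the information pattern of \cite{LWZ}, with circular laws excluded, such as reading one's current control from one's own drift.

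Let $J_c^*$, $J_e^*(\G)$ and $J_d^*(\G)$ be the infima of $J$ over these classes. Since $\U_e(\G)\subseteq\U_d(\G)\subseteq\U_c$,
\begin{equation}\label{order}
J_c^*\le J_d^*(\G)\le J_e^*(\G).
\end{equation}

\begin{problem}[P1]
Find the optimal controller in $\U_e(\G)$ and the value $J_d^*(\G)$.
\end{problem}
\begin{problem}[P2]
Find the worst-case order of $(J_d^*(\G)-J_c^*)/N$ in terms of $N_1,\dots,N_K$.
\end{problem}

The next two assumptions are used only where stated.

\smallskip\noindent
(A2) (a) If $m_{qp}\ne0$ and $(G_i,F_i)\ne0$ for $i\in\I_q$, then $(p,q)\in\G^+$. (b) $(B_i,D_i)\neq0$ for all $i$.

\smallskip\noindent
(A3) For a constant $L\ge2$, the numbers $T$, $|m_{qp}|$, $\E|x_{i0}|^2$ and the norms of $A_i$, $B_i$, $C_i$, $D_i$, $F_i$, $G_i$, $\Sigma_i$, $\Gamma_i$, $Q_i$, $H_i$, $R_i^{-1}$ are at most $L$.

\smallskip
Condition (A2)(a) is automatic when $[m_{qp}]$ is a weighted adjacency matrix of $\G$, that is, when it is supported on the edges.

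\section{Optimal Distributed Controllers}\label{s3}
We first split the state and the control into orthogonal parts according to which agents can compute them. We then attach a Riccati equation to each part. Finally, we treat state observations.

\subsection{Orthogonal decomposition}
Let $\E_{-j}=\E[\,\cdot\,|\mathcal F_T^{\I\setminus\{j\}}]$. By (A1), these operators commute and preserve adaptedness. The Hoeffding projections
\[
\pi_S=\prod_{j\in S}(I-\E_{-j})\prod_{j\notin S}\E_{-j},\qquad S\subseteq\I,
\]
are therefore mutually orthogonal, and $\E[\,\cdot\,|\mathcal F_T^O]=\sum_{S\subseteq O}\pi_S$ for $O\subseteq\I$.

The \emph{audience} of $S$ is $a(S)=\{i:S\subseteq O_i\}$. Write $a_j=a(\{j\})$ and
\[
\mathcal L=\{a(S):S\subseteq\I\},\qquad \Pi_V=\sum_{S:\,a(S)=V}\pi_S\quad(V\in\mathcal L).
\]
The family $\mathcal L$ contains $\I=a(\emptyset)$ and is closed under intersection. The $\Pi_V$ are mutually orthogonal projections that sum to the identity on $L^2(\mathcal F_T^\I)$. Below, $U$ and $V$ range over $\mathcal L$.

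\begin{lemma}\label{l1}
A control $\bu\in\U_c$ belongs to $\U_e(\G)$ if and only if $\Pi_Vu_i=0$ whenever $i\notin V$. Moreover, for every progressive $f$ with $\|f\|<\infty$,
\begin{equation}\label{proj}
\Pi_V\int_0^tf\,dw_j=\sum_{U:\,U\cap a_j=V}\int_0^t\Pi_Uf\,dw_j .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The first claim follows from $\sum_{V\ni i}\Pi_V=\sum_{S\subseteq O_i}\pi_S=\E[\,\cdot\,|\mathcal F_T^{O_i}]$. For the second, independence gives
\begin{equation}\label{comm}
\E_{-j}\int_0^tf\,dw_j=0,\qquad \E_{-k}\int_0^tf\,dw_j=\int_0^t\E_{-k}f\,dw_j\quad(k\ne j)
\end{equation}
for simple $f$, and the It\^o isometry extends this to all $f$. Hence $\int_0^t\pi_Sf\,dw_j$ lies in the range of $\pi_{S\cup\{j\}}$. Since $a(S\cup\{j\})=a(S)\cap a_j$, summing over $S$ proves \eqref{proj}.
\end{IEEEproof}

\subsection{Riccati equations and the optimal controller}
Let $X=\mathrm{vec}(x_1,\dots,x_N,1)$, and let $\iota_j$ embed $\mathbb R^n$ as the $j$th block of $\mathbb R^{nN+1}$. Write \eqref{dyn} as
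\begin{equation}\label{big}
dX=\Big(\mathbf AX+\sum_j\iota_jB_ju_j\Big)dt+\sum_j\iota_j(\mathbf C_jX+D_ju_j)dw_j ,
\end{equation}
where $\mathbf AX=\sum_j\iota_j(A_jx_j+G_jz_j)$ and $\mathbf C_jX=C_jx_j+F_jz_j+\Sigma_j$. Define $\mathbf Q,\mathbf H\ge0$ by $|X|^2_{\mathbf Q}=\sum_i|y_i|_{Q_i}^2$ and $|X|^2_{\mathbf H}=\sum_i|y_i|_{H_i}^2$. For symmetric matrices $P^V$, consider
\begin{subequations}\label{ric}
\begin{align}
-\dot P^V&=\mathbf A^\top P^V+P^V\mathbf A+\mathbf Q+\sum_j\big[\mathbf C_j^\top\Lambda_j^V\mathbf C_j-(\Theta_j^V)^\top R_j^V\Theta_j^V\big],\quad P^V(T)=\mathbf H,\label{rica}\\
\Lambda_j^V&=\iota_j^\top P^{V\cap a_j}\iota_j,\qquad R_j^V=R_j+D_j^\top\Lambda_j^VD_j,\\
\Theta_j^V&=-\mathbf 1_{\{j\in V\}}(R_j^V)^{-1}\big(B_j^\top\iota_j^\top P^V+D_j^\top\Lambda_j^V\mathbf C_j\big).
\end{align}
\end{subequations}
The system is triangular: the equation for $V$ involves only subsets of $V$. Put
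\[
\mathbf A^V=\mathbf A+\sum_j\iota_jB_j\Theta_j^V,\qquad \mathbf C_j^V=\mathbf C_j+D_j\Theta_j^V .
\]
For every $X\in\mathbb R^{nN+1}$ and every $\bu$ with $u_j=0$ for $j\notin V$, completing the square gives
\begin{multline}\label{sq}
X^\top\dot P^VX+2X^\top P^V\Big(\mathbf AX+\sum_j\iota_jB_ju_j\Big)+|X|^2_{\mathbf Q}\\
+\sum_j\Big(|u_j|_{R_j}^2+|\mathbf C_jX+D_ju_j|^2_{\Lambda_j^V}\Big)=\sum_j|u_j-\Theta_j^VX|^2_{R_j^V}.
\end{multline}

\begin{lemma}\label{l2}
System \eqref{ric} has a unique solution on $[0,T]$, and $P^V\ge0$ for all $V$.
\end{lemma}
\begin{IEEEproof}
There is a unique solution on a maximal interval ending at $T$ on which all $R_j^V>0$. On this interval, \eqref{sq} with $u_j=\Theta_j^VX$ gives
\[
-\dot P^V=(\mathbf A^V)^\top P^V+P^V\mathbf A^V+\mathbf Q+\sum_j\big[(\Theta_j^V)^\top R_j\Theta_j^V+(\iota_j\mathbf C_j^V)^\top P^{V\cap a_j}\iota_j\mathbf C_j^V\big].
\]
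With the gains regarded as given functions, this system is linear. In its variation-of-constants form, Picard iteration from zero preserves positive semidefiniteness. Hence $P^V\ge0$ and $R_j^V\ge R_j$. Now drop the nonpositive term in \eqref{rica} and apply Gronwall's inequality to $\max_V|P^V(t)|$. The solution stays bounded, so it extends to $[0,T]$.
\end{IEEEproof}

Define the processes $\check X^V$ by the linear system
\begin{subequations}\label{filt}
\begin{align}
d\check X^V&=\mathbf A^V\check X^Vdt+\sum_j\ \sum_{U:\,U\cap a_j=V}\iota_j\mathbf C_j^U\check X^Udw_j,\\
\check X^V(0)&=\Pi_VX(0)=\mathbf 1_{\{V=\I\}}\E X(0)+\sum_{j:\,a_j=V}\iota_j(x_{j0}-\E x_{j0}).
\end{align}
\end{subequations}
If $i\in V=U\cap a_j$, then $i\in U$ and $j\in O_i$. The equations with $V\ni i$ therefore form a closed system that agent $i$ can run from its own observations.

\begin{theorem}\label{t1}
Assume (A1). For every graph and all cluster sizes, the unique minimizer of $J$ over $\U_e(\G)$ is
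\begin{equation}\label{opt}
\check u_i(t)=\sum_{V\ni i}\Theta_i^V(t)\check X^V(t),\qquad i\in\I,
\end{equation}
and the optimal value is
\begin{equation}\label{val}
J_e^*(\G)=|\E X(0)|^2_{P^\I(0)}+\sum_j\mathrm{tr}\big(\Lambda_j^\I(0)\,\mathrm{Cov}(x_{j0})\big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $\bu\in\U_e(\G)$. Put $X^V=\Pi_VX$, $u_j^V=\Pi_Vu_j$ and $\sigma_j^V=\mathbf C_jX^V+D_ju_j^V$. By Lemma \ref{l1}, $u_j^V=0$ for $j\notin V$, and
\[
dX^V=\Big(\mathbf AX^V+\sum_j\iota_jB_ju_j^V\Big)dt+\sum_j\iota_j\sum_{U:\,U\cap a_j=V}\sigma_j^U\,dw_j .
\]
Apply It\^o's formula to $\sum_V|X^V|^2_{P^V}$. The stochastic integrals have mean zero, since $\E\sup_t|X^V|^2$ and $\|\sigma_j^U\|$ are finite. By orthogonality, the expected second-order term is
\[
\sum_V\sum_j\E\Big|\sum_{U:\,U\cap a_j=V}\iota_j\sigma_j^U\Big|^2_{P^V}=\sum_U\sum_j\E|\sigma_j^U|^2_{\Lambda_j^U}.
\]
The cost \eqref{cost} also splits over $V$ by orthogonality. Applying \eqref{sq} to each pair $(X^V,\bu^V)$ gives
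\begin{equation}\label{ver}
J(\bu)=\sum_V\E|\Pi_VX(0)|^2_{P^V(0)}+\sum_V\sum_j\E\int_0^T|u_j^V-\Theta_j^VX^V|^2_{R_j^V}dt .
\end{equation}
By (A1), the first sum equals the right side of \eqref{val}.

By \eqref{proj}, Picard iteration for \eqref{filt} keeps the component indexed by $V$ in the range of $\Pi_V$. Hence $\check X^V$ lies in that range. Summing \eqref{filt} over $V$ shows that $\sum_V\check X^V$ solves \eqref{big} under \eqref{opt}. Thus $\check\bu\in\U_e(\G)$, and the last sum in \eqref{ver} vanishes for $\check\bu$. For any other minimizer this sum also vanishes. Its components $X^V$ then solve \eqref{filt}, which proves uniqueness.
\end{IEEEproof}

For the complete graph with loops, $\mathcal L=\{\I\}$ and \eqref{val} is the classical centralized value. For a general graph, the number of equations needed for the gains does not grow with the population.

\begin{proposition}\label{p1}
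System \eqref{ric} reduces to $O(3^KK^2n^2)$ scalar differential equations, whatever the cluster sizes.
\end{proposition}
\begin{IEEEproof}
Each $a_j$, and hence each $V\in\mathcal L$, meets a cluster in no agent, one agent or all agents. So $\mathcal L$ has at most $3^K$ orbits under permutations of agents within clusters. System \eqref{ric} is invariant under these permutations. By uniqueness, one matrix $P^V$ per orbit determines the rest.

For the same reason, $P^V$ is invariant under permutations inside the at most $2K$ cells $\I_q\cap V$ and $\I_q\setminus V$. It therefore has at most $2K$ distinct diagonal blocks, $4K^2$ distinct off-diagonal blocks, $2K$ distinct blocks in its last column, and one corner entry.
\end{IEEEproof}

\subsection{State observations}
The state of a neighbor also carries information about agents further upstream. The next theorem gives the exact value of this information.

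\begin{theorem}\label{t2}
Assume (A1) and (A2). Then
\[
J_d^*(\G)=J_e^*(\G^+),
\]
where the right side is \eqref{val} for the graph $\G^+$. If $\G=\G^+$, then (A2)(b) is not needed and \eqref{opt} attains $J_d^*(\G)$.
\end{theorem}
\begin{IEEEproof}
By (A2)(a), each $O_i^+$ is autonomous. Under a well-posed law, the states in $O_i^+$ are therefore $\mathbb F^{O_i^+}$-adapted, and so is $u_i$. Hence $\U_d(\G)\subseteq\U_e(\G^+)$. This gives $J_d^*(\G)\ge J_e^*(\G^+)$ and, with \eqref{order}, the last assertion. Since $J$ is continuous in $\|\cdot\|$, it remains to show that $\U_d(\G)$ is dense in $\U_e(\G^+)$.

\emph{Step 1: sampling.} Consider controls of the following form. For a partition $0=t_0<\dots<t_d=T$, the control $u_i$ vanishes on $[t_0,t_1)$. On $[t_k,t_{k+1})$ with $k\ge1$, it is a bounded Borel function of
\[
\big(x_{j0},w_j(t_0),\dots,w_j(t_{k-1})\big)_{j\in O_i^+}.
\]
Such controls are dense in $\U_e(\G^+)$. Indeed, bounded simple processes on dyadic partitions are dense. By martingale convergence, their values can be approximated by bounded functions of the initial states and finitely many past dyadic samples. One then refines the partition and delays the process by one step. Fix a control $\bu$ of this form.

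\emph{Step 2: relaying.} For each $j\in O_i^+\setminus\{i\}$ there is a chain of agents from $j$ to $i$ in which every member observes its predecessor. During $(t_{k-1},t_k)$ we pass each scalar coordinate $\xi$ of $(x_{j0},w_j(t_{k-1}))$ along one such chain for every pair $(j,i)$. This takes finitely many transmissions. Give them time slots $[s,s')$ whose closures are disjoint and lie in $(t_{k-1},t_k)$, ordered along each chain.

By (A2)(b), choose $b_l\in\mathbb R^m$ with $(B_lb_l,D_lb_l)\neq0$. During its slot, the sender $l$ adds $\delta\xi b_l$ to its control, where $\delta>0$. The resulting process $\bu^\delta$ is piecewise constant on a deterministic grid, and $\|\bu^\delta-\bu\|\to0$ as $\delta\to0$.

\emph{Step 3: decoding.} Under $\bu^\delta$, the drift and diffusion coefficients of $x_l$ are right-continuous with left limits. The path of $(x_l,w_l)$ on $[0,s']$ almost surely determines the covariation $[x_l,w_l]$. It therefore determines the diffusion coefficient, then the stochastic integral, and then the drift on $[0,s')$. All states are continuous, so at time $s$ the drift and diffusion coefficients jump by exactly $\delta\xi B_lb_l$ and $\delta\xi D_lb_l$. Thus every observer of $l$ knows $\xi$ by time $s'$.

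It follows that, on each grid interval, $u_i^\delta$ is almost surely a Borel function of the paths $(x_j,w_j)_{j\in O_i}$ up to the left endpoint. These functions define a sampled-data law. On each autonomous set, its closed loop is solved uniquely and adaptedly, one interval at a time, and it reproduces $\bu^\delta$. Hence $\bu^\delta\in\U_d(\G)$.
\end{IEEEproof}

In particular, if $K\ge2$, $\G$ is strongly connected and (A2)(b) holds, then $J_d^*(\G)=J_c^*$ for every finite population. The relay relies on the noiseless observations of this information pattern. We do not claim that the infimum is attained when $\G\ne\G^+$. The upper bounds of the next section use no relaying.

\section{Asymptotic Optimality with Sharp Rates}\label{s4}
We now turn to (P2). Define
\begin{equation}\label{eps}
\eps=\sum_jc_j^2=\frac1{K^2}\sum_{q=1}^K\frac1{N_q},\qquad \rho_j=Nc_j^2,
\end{equation}
and
\begin{equation}\label{eta}
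\eta=\max\Big\{\sum_j\theta_j\rho_j:\ 0\le\theta_j\le\rho_j,\ \sum_j\theta_j\le1\Big\}.
\end{equation}
A maximizer is obtained by filling the clusters in order of increasing size, equally within each cluster. We have
\begin{equation}\label{rel}
\frac1N\le\eps\le\frac1{KN_{\min}},\qquad \eps\le N\eps^2\le\eta,\qquad \frac{N}{K^3N_{\min}^2}\le\eta\le\frac{N}{K^2N_{\min}^2}.
\end{equation}
The first chain follows from $\sum_jc_j=1$. For the second, $\theta_j=c_j^2/\eps$ is feasible, and $\sum_jc_j^4\ge\eps^3$ by Jensen's inequality. For the third, take $\theta_j=c_j$ on one smallest cluster and zero elsewhere, and note that $\eta\le\max_j\rho_j$. Equal cluster sizes give $\eps=\eta=1/N$.

In the next two subsections we assume (A3). The letter $\kappa$ denotes constants that depend only on $L$.

\subsection{Mean field approximation}
The auxiliary system is obtained from \eqref{dyn} and \eqref{cost} by replacing $z_i$ with its expectation. Denote its states, outputs and cost by $\bar x_i$, $\bar y_i$ and $\bar J$. Under the same control, $\E\bar x_i=\E x_i$, because the means solve the same linear equations.

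Adding $\bv\in\U_c$ to a control changes $x_i$, $z_i$ and $\bar x_i$ by processes $\xi_i$, $\zeta_i$ and $\bar\xi_i$ that are linear in $\bv$. The outputs change by
\[
(\cT\bv)_i=\xi_i-\Gamma_i\zeta_i,\qquad(\bar\cT\bv)_i=\bar\xi_i-\Gamma_i\E\zeta_i .
\]
Put
\[
\langle f,g\rangle_i=\E\int_0^Tf^\top Q_ig\,dt+\E f(T)^\top H_ig(T),\qquad \langle y,y'\rangle=\sum_i\langle y_i,y_i'\rangle_i,
\]
with seminorms $[\,\cdot\,]_i\le\kappa\|\cdot\|_*$ and $[\,\cdot\,]$. Also put $\langle\bu,\bv\rangle_R=\sum_i\E\int_0^Tu_i^\top R_iv_i\,dt$. Then $J(\bu)=[y]^2+\langle\bu,\bu\rangle_R$.

We use the standard estimate for $d\xi=(A_i\xi+f)dt+(C_i\xi+g)dw_i$, namely
\begin{equation}\label{std}
\E|\xi(t)|^2\le\kappa\,\E\Big[|\xi(0)|^2+\int_0^t(|f|^2+|g|^2)ds\Big].
\end{equation}

\begin{lemma}\label{l3}
Let $|\bv|_c=\sum_jc_j\|v_j\|$, so that $|\bv|_c\le\sqrt\eps\,\|\bv\|$. Then
\[
\|\zeta_i\|_*\le\kappa|\bv|_c,\qquad \|\xi_i\|_*+\|\bar\xi_i\|_*\le\kappa(\|v_i\|+|\bv|_c).
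\]
Under the zero control, $\|x_i\|_*+\|z_i\|_*+\|\bar x_i\|_*\le\kappa$. In particular, $J(0)+\bar J(0)\le\kappa N$.
\end{lemma}
\begin{IEEEproof}
Let $s(t)=\sum_jc_j\|\xi_j(t)\|_2$. Then $\|\zeta_i(t)\|_2\le Ls(t)$, and \eqref{std} gives
\[
\|\xi_j(t)\|_2+\|\bar\xi_j(t)\|_2\le\kappa\|v_j\|+\kappa\Big(\int_0^ts(\tau)^2d\tau\Big)^{1/2}.
\]
Average with the weights $c_j$, square, and apply Gronwall's inequality. This gives $s\le\kappa|\bv|_c$ and the first two bounds. For the zero control, repeat the argument with $\|v_j\|$ replaced by a constant that accounts for $x_{j0}$ and $\Sigma_j$.
\end{IEEEproof}

The next lemma is where the two kinds of noise differ. Agents in small clusters may use large controls, and multiplicative noise turns these into large variances.

\begin{lemma}\label{l4}
The cost $\bar J$ has a unique minimizer $\bu^*$ in $\U_c$. The control $u_i^*$ and the corresponding $\bar x_i^*$ and $\bar y_i^*$ are $\mathbb F^{\{i\}}$-adapted, and
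\begin{equation}\label{energy}
[\bar y^*]^2+\|\bu^*\|^2\le\kappa N .
\end{equation}
Moreover, the quantity $\Xi=\sup_t\sum_jc_j^2\,\mathrm{Var}\,\bar x_j^*(t)$ satisfies $\Xi\le\kappa\eta$. For additive noise, $\Xi\le\kappa\eps$.
\end{lemma}
\begin{IEEEproof}
The quadratic functional $\bar J$ is continuous and strongly convex. It has a unique minimizer, which satisfies
\begin{equation}\label{foc}
\langle\bar y^*,\bar\cT\bv\rangle+\langle\bu^*,\bv\rangle_R=0,\qquad\bv\in\U_c .
\end{equation}
Let $\E_i=\E[\,\cdot\,|\mathcal F_T^{\{i\}}]$. Replacing each $u_i$ by $\E_iu_i$ preserves all means and, by \eqref{comm}, replaces $\bar x_i$ by $\E_i\bar x_i$. By Jensen's inequality the cost does not increase, so uniqueness gives the adaptedness. The bound \eqref{energy} follows from $\bar J(\bu^*)\le\bar J(0)$.

Suppose the noise is additive. The centered processes $\tilde x_i=\bar x_i-\E\bar x_i$ and $\tilde u_i=u_i-\E u_i$ satisfy
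\[
d\tilde x_i=(A_i\tilde x_i+B_i\tilde u_i)dt+\Sigma_idw_i .
\]
The cost $\bar J$ is a functional of $\E\bu$ plus $\sum_i\big([\tilde x_i]_i^2+\E\int_0^T|\tilde u_i|_{R_i}^2dt\big)$. Comparison with $\tilde u_i=0$ gives $\|\tilde u_i^*\|\le\kappa$ for each $i$. By \eqref{std}, $\mathrm{Var}\,\bar x_i^*(t)\le\kappa$, and so $\Xi\le\kappa\eps$.

In the general case, fix $j$ and use \eqref{foc} with $v_j=u_j^*$ and $v_i=0$ for $i\ne j$. For $i\neq j$, Lemma \ref{l3} gives $[(\bar\cT\bv)_i]_i\le\kappa c_j\|u_j^*\|$. Also $\sum_i[\bar y_i^*]_i\le\kappa N$ by \eqref{energy}.

For $i=j$, write $\bar y_j^*=f+g$ with $g=(\bar\cT\bv)_j$. Here $f$ is the auxiliary output of agent $j$ under $\bu^*-\bv$, whose $j$th component is zero. Lemma \ref{l3}, \eqref{energy} and $N\eps\ge1$ give
\[
[f]_j\le\kappa(1+|\bu^*|_c)\le\kappa\sqrt{N\eps}.
\]
Since $-\langle f+g,g\rangle_j\le[f]_j^2/4$, equation \eqref{foc} yields
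\[
L^{-1}\|u_j^*\|^2\le\kappa Nc_j\|u_j^*\|+\kappa N\eps .
\]
Hence there is $\kappa_0$, depending only on $L$, such that
\[
\|u_j^*\|^2\le\kappa_0N(\rho_j+\eps)\quad\text{for all }j,\qquad\|\bu^*\|^2\le\kappa_0N .
\]
The numbers $\theta_j=\min\{\rho_j,\|u_j^*\|^2/(\kappa_0N)\}$ are feasible in \eqref{eta}, and $\|u_j^*\|^2\le\kappa_0N(\theta_j+\eps)$. Lemma \ref{l3} now gives $\|\bar x_j^*\|_*^2\le\kappa N(\theta_j+\eps)$. Multiplying by $c_j^2$ and summing, we obtain $\Xi\le\kappa(\eta+N\eps^2)\le\kappa\eta$ by \eqref{rel}.
\end{IEEEproof}

\subsection{Upper bounds}
To compare $\bu^*$ with centralized controls, we must transfer \eqref{foc} to the true system. The next lemma does this with constants that do not involve the ratios $N_q/N_p$.

\begin{lemma}\label{l5}
For every $\bv\in\U_c$, we have $|\langle\bar y^*,(\cT-\bar\cT)\bv\rangle|\le\kappa\sqrt{N\eps}\,\|\bv\|$.
\end{lemma}
\begin{IEEEproof}
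Fix $i$. Write $\pi_i=\pi_{\{i\}}=\E_i-\E$ and $s_i(t)=\sum_jc_j\|\pi_i\xi_j(t)\|_2$. Then $\|\pi_i\zeta_l(t)\|_2\le Ls_i(t)$ for all $l$.

For $j\ne i$, the projection $\pi_i$ annihilates integrals against $w_j$ by \eqref{comm}. Therefore
\[
d(\pi_i\xi_j)=(A_j\pi_i\xi_j+B_j\pi_iv_j+G_j\pi_i\zeta_j)dt,
\]
and $\|\pi_i\xi_j(t)\|_2\le\kappa\|\pi_iv_j\|+\kappa\int_0^ts_i\,d\tau$. For $j=i$, Lemma \ref{l3} and $\eps\le1$ give $\|\pi_i\xi_i\|_*\le\kappa\|\bv\|$. Averaging with the weights $c_j$ and applying Gronwall's inequality, we get
\[
\sup_ts_i(t)\le\kappa\big(c_i\|\bv\|+\sqrt\eps\,\|\pi_i\bv\|\big).
\]
The $\pi_i$ are mutually orthogonal, so $\sum_i\|\pi_i\bv\|^2\le\|\bv\|^2$. Hence
\begin{equation}\label{bes}
\sum_i\|\pi_i\zeta_i\|_*^2\le\kappa\eps\|\bv\|^2 .
\end{equation}

Next, by \eqref{comm}, the process $\psi_i=\E_i(\xi_i-\bar\xi_i)$ starts from zero and solves
\[
d\psi_i=(A_i\psi_i+G_i\pi_i\zeta_i)dt+(C_i\psi_i+F_i\pi_i\zeta_i)dw_i .
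\]
Thus $\|\psi_i\|_*\le\kappa\|\pi_i\zeta_i\|_*$. Since $\bar y_i^*$ is $\mathbb F^{\{i\}}$-adapted,
\[
\langle\bar y^*,(\cT-\bar\cT)\bv\rangle=\sum_i\langle\bar y_i^*,\psi_i-\Gamma_i\pi_i\zeta_i\rangle_i .
\]
The claim follows from the Cauchy--Schwarz inequality, \eqref{energy} and \eqref{bes}.
\end{IEEEproof}

\begin{theorem}\label{t3}
Assume (A1) and (A3). For every graph, every $K$ and all cluster sizes, the distributed controller \eqref{opt} satisfies
\[
0\le\frac{J_d^*(\G)-J_c^*}N\le\frac{J(\check\bu)-J_c^*}N\le
\begin{cases}
\kappa\,\eps&\text{for additive noise},\\
\kappa\min\{1,\eta\}&\text{in general},
\end{cases}
\]
where $\eps$ and $\eta$ are given by \eqref{eps} and \eqref{eta}, and $\kappa$ depends only on $L$.
\end{theorem}
\begin{IEEEproof}
Let $x_i^*,z_i^*,y_i^*$ belong to the true system under $\bu^*$, and put $e_i=x_i^*-\bar x_i^*$. Then
\[
z_i^*-\E z_i^*=\sum_j\omega_{ij}e_j+\chi_i,\qquad\chi_i=\sum_j\omega_{ij}(\bar x_j^*-\E\bar x_j^*).
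\]
The $\bar x_j^*$ are independent, so $\|\chi_i\|_*^2\le L^2\Xi$. Moreover, $e_i(0)=0$ and
\[
de_i=\big[A_ie_i+G_i(z_i^*-\E z_i^*)\big]dt+\big[C_ie_i+F_i(z_i^*-\E z_i^*)\big]dw_i .
\]
Since $\sum_j|\omega_{ij}|\le L$, estimate \eqref{std} and Gronwall's inequality for $\max_i\E|e_i(t)|^2$ give $\|e_i\|_*^2\le\kappa\Xi$. As $y_i^*-\bar y_i^*=e_i-\Gamma_i(z_i^*-\E z_i^*)$, we obtain $[y^*-\bar y^*]^2\le\kappa N\Xi$.

For $\bv\in\U_c$, expand the cost and use \eqref{foc} and Lemma \ref{l5}:
\begin{align*}
J(\bu^*+\bv)-J(\bu^*)&=[\cT\bv]^2+2\langle y^*-\bar y^*,\cT\bv\rangle+\langle\bv,\bv\rangle_R+2\langle\bar y^*,(\cT-\bar\cT)\bv\rangle\\
&\ge-[y^*-\bar y^*]^2+L^{-1}\|\bv\|^2-\kappa\sqrt{N\eps}\,\|\bv\|\\
&\ge-\kappa N(\Xi+\eps).
\end{align*}
Thus $J(\bu^*)-J_c^*\le\kappa N(\Xi+\eps)$. Both $\bu^*$ and $0$ lie in $\U_e(\G)$, so Theorem \ref{t1} gives $J(\check\bu)\le\min\{J(\bu^*),J(0)\}$. Lemmas \ref{l3} and \ref{l4}, together with \eqref{rel} and \eqref{order}, complete the proof.
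\end{IEEEproof}

Under additive noise, asymptotic optimality therefore holds whenever $KN_{\min}\to\infty$. Clusters may consist of single agents, and the weights need not converge to a graphon.

\subsection{Lower bounds}
\begin{theorem}\label{t4}
Let $K\ge3$ and $N_1,\dots,N_K\ge1$ be arbitrary. There is a transitive graph $\G$, with $[m_{qp}]$ its $0$--$1$ adjacency matrix, that carries two models satisfying (A1) and (A3) with $L=2$:
\begin{enumerate}
\item[(i)] a scalar model with additive noise for which $(J_d^*(\G)-J_c^*)/N\ge\eps/1530$;
\item[(ii)] a model with $n=2$ and $m=1$ for which $(J_d^*(\G)-J_c^*)/N\ge10^{-6}\min\{1,\eta\}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: the network.} Order the clusters by increasing size, and let $k=\lfloor K/3\rfloor\ge K/5$. Let $\cS_1$, $\cS_2$ and $\cS_3$ be the sets of agents in the first $k$ clusters, the next $k$ clusters and the remaining clusters. Put $M=|\cS_3|$ and $\eps_l=\sum_{j\in\cS_l}c_j^2$. Then
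\begin{equation}\label{groups}
M\ge N/3,\qquad\eps_1\ge\eps/5,\qquad M\eps_2\ge|\cS_2|\,\eps_2\ge(k/K)^2\ge1/25 .
\end{equation}
Draw an edge from every cluster in $\cS_1\cup\cS_2$ to every cluster in $\cS_3$. Take $T=1$ and $R_i=1$. All coefficients and initial states not specified below are zero. Agents in $\cS_3$ have constant states and $\Gamma_i=I$. Each agent in $\cS_1\cup\cS_2$ forms an autonomous set, so under any control in $\U_d(\G)$ its control depends only on its own Brownian motion.

\emph{Step 2: a common estimate.} In both models, the last state coordinate has differential $\sigma_jdw_j$ for $j\in\cS_1$, with $\sigma_j$ specified below, and $u_jdt$ for $j\in\cS_2$. In $\cS_3$ this coordinate is zero and has terminal weight one. Its contribution to $J$, including the control cost of $\cS_2$, is
\[
\Phi=M\,\E\Big|Z(1)+\sum_{j\in\cS_2}c_j\int_0^1u_jdt\Big|^2+\sum_{j\in\cS_2}\|u_j\|^2,\qquad Z(t)=\sum_{j\in\cS_1}c_j\int_0^t\sigma_jdw_j .
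\]
Under a distributed control, $Z(1)$ is centered and independent of the controls in $\cS_2$. Hence
\begin{equation}\label{low}
\Phi\ge M\,\E Z(1)^2=M\sum_{j\in\cS_1}c_j^2\|\sigma_j\|^2 .
\end{equation}
A centralized controller may use $u_j=-2c_jZ(1/2)\mathbf 1_{[1/2,1]}/(51\eps_2)$ for $j\in\cS_2$. This subtracts $Z(1/2)/51$ from $Z(1)$. Its control cost is $2\,\E Z(1/2)^2/(51^2\eps_2)$, which is at most $50M\,\E Z(1/2)^2/51^2$ by \eqref{groups}. Since $(50^2+50)/51^2=50/51$, it achieves
\begin{equation}\label{up}
\Phi\le M\,\E Z(1)^2-\frac M{51}\,\E Z(1/2)^2 .
\end{equation}
For constant $\sigma_j$, the right side equals $s_0M\sum_{j\in\cS_1}c_j^2\sigma_j^2$, where $s_0=101/102$.

\emph{Step 3: proof of (i).} Take $n=1$ and $\sigma_j=\Sigma_j=1$ on $\cS_1$. By \eqref{groups}--\eqref{up}, the gap $J_d^*(\G)-J_c^*$ is at least $M\eps_1/102\ge N\eps/1530$.

\emph{Step 4: proof of (ii).} Let $\theta$ be the maximizer described after \eqref{eta}. Its total mass is one because $\sum_j\rho_j=N\eps\ge1$. Its mass on $\cS_1$ is $\min\{1,N\eps_1\}\ge1/5$. We claim that
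\begin{equation}\label{mass}
\sum_{j\in\cS_1}\theta_j\min\{1,\rho_j\}\ge\tfrac15\min\{1,\eta\}.
\end{equation}
If $\max_j\rho_j\ge1$, all the mass lies on the first cluster and the left side is one. Otherwise \eqref{mass} holds because $\cS_1$ carries the largest values of $\rho_j$.

For $j\in\cS_1$, put $h_j=Mc_j^2\in[\rho_j/3,\rho_j]$ and $\beta_j=\sqrt{\theta_j(1+h_j)/\rho_j}$. Then $\beta_j$ is constant on clusters, and $\beta_j^2\le\theta_j/\rho_j+\theta_j\le2$. Choose
\begin{align*}
&B_j=(\beta_j,0)^\top,\quad D_j=(0,1)^\top&&\text{on }\cS_1,\\
&B_j=(0,1)^\top&&\text{on }\cS_2,\\
&x_{j0}=(1,0)^\top,\quad H_j=I&&\text{on }\cS_3 .
\end{align*}
Thus $\sigma_j=u_j$. With all sums taken over $\cS_1$, define for $s>0$
\[
f(s)=\min_{\mu}\Big\{M\Big(1-\sum_jc_j\beta_j\mu_j\Big)^2+\sum_j(1+sh_j)\mu_j^2\Big\}.
\]
Direct minimization gives
\[
f(s)=\frac M{1+g(s)},\qquad g(s)=\frac MN\sum_j\theta_j\frac{1+h_j}{1+sh_j}.
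\]
Jensen's inequality with $\mu_j=\E\int_0^1u_jdt$, together with \eqref{low}, gives $J_d^*(\G)\ge f(1)$. Constant controls $u_j=\mu_j$ on $\cS_1$, together with \eqref{up}, give $J_c^*\le f(s_0)$.

Now $g(1)\le1$, $g(s_0)\le2$ and $h_j/(1+h_j)\ge\min\{1,\rho_j\}/4$. By \eqref{mass},
\[
g(s_0)-g(1)\ge\frac1{306}\sum_j\frac{\theta_jh_j}{1+h_j}\ge\frac{\min\{1,\eta\}}{6120}.
\]
Finally, $f(1)-f(s_0)\ge(N/18)\big(g(s_0)-g(1)\big)$, which proves (ii).
\end{IEEEproof}

Fix $L\ge2$, and take the supremum of $(J_d^*(\G)-J_c^*)/N$ over all graphs and all models satisfying (A1) and (A3). For $K\ge3$, Theorems \ref{t3} and \ref{t4} show that it has exact order $\eps$ for additive noise and $\min\{1,\eta\}$ in general. For fixed $K\ge3$, \eqref{eps} and \eqref{rel} turn these orders into
\[
\frac1{N_{\min}}\qquad\text{and}\qquad\min\Big\{1,\frac N{N_{\min}^2}\Big\}.
\]
The second tends to zero exactly when $N_{\min}/\sqrt N\to\infty$.

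The coefficients $\beta_j$ in Theorem \ref{t4}(ii) depend on the cluster sizes. The next result shows that the rate $O(N_{\min}^{-1/2})$ does not extend to multiplicative noise even for a fixed model (take $r=2$).

\begin{proposition}\label{p2}
For every integer $r\ge1$, there are a graph and a fixed model with $K=3$, $n=r+1$ and $m=1$ such that, for the cluster sizes $(\ell,\ell^2,\ell^2)$,
\[
\liminf_{\ell\to\infty}\ \ell^{1/(2r)}\,\frac{J_d^*(\G)-J_c^*}N>0 .
\]
\end{proposition}
\begin{IEEEproof}
Use Steps 1 and 2 above with $\sigma_j=u_j$. In $\cS_1$, let the first $r$ coordinates form a chain of integrators, so that the first coordinate is the $r$-fold integral $I^ru_j$. In $\cS_3$, let the first coordinate equal $1/3$ and have running weight one. Here $M=\ell^2$, and $c_j=1/(3\ell)$ on $\cS_1$.

Put $\mu(t)=\ell^{-1}\sum_{j\in\cS_1}\E u_j(t)$. By Jensen's inequality and \eqref{low}, every distributed control satisfies
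\[
J(\bu)\ge\frac{\ell^2}9\int_0^1\Big[(1-I^r\mu)^2+\frac{10}\ell\mu^2\Big]dt .
\]
Let $\tau=(10/\ell)^{1/(2r)}$ and substitute $\mu(t)=\tau^{-r}\nu(t/\tau)$. This gives
\[
J_d^*(\G)\ge\frac{\ell^2\tau}9W(1/\tau),\qquad W(b)=\min_\nu\int_0^b\big[(1-I^r\nu)^2+\nu^2\big]ds .
\]
The problem defining $W$ is a controllable and observable linear regulator. For such a regulator, the finite-horizon values converge to the finite infinite-horizon value $W(\infty)$, which is attained by some $\nu^*$ \cite{AnM}. We have $\nu^*\ne0$, since the zero input has infinite cost.

Now let every agent in $\cS_1$ apply $\tau^{-r}\nu^*(t/\tau)$, and let $\cS_2$ apply the centralized control of Step 2. By \eqref{up},
\[
J_c^*\le\frac{\ell^2\tau}9\Big[W(\infty)-\frac1{510}\int_0^{1/(2\tau)}\nu^*(s)^2ds\Big].
\]
Subtract the two bounds, use $N\le3\ell^2$, and let $\ell\to\infty$.
\end{IEEEproof}

\section{Conclusion}\label{s5}
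For clustered mean field systems with multiplicative noise, a triangular Riccati system gives the exact optimum under exogenous information on every directed graph. Under (A2), the same system on the transitive closure gives the optimal value with state observations. For bounded data and $K\ge3$, the worst-case per-agent gap has order $\eps$ under additive noise and $\min\{1,\eta\}$ in general. Two questions remain. One is the exact value of $J_d^*(\G)$ when dynamic coupling does not follow communication paths. The other is how far the online system \eqref{filt}, whose dimension grows with $N$, can be compressed.

\end{document}
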